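\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\la}{\lambda}
\newcommand{\da}{\downarrow}
\newcommand{\ua}{\uparrow}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Sharply bounding the interior eigenvalues of a sum of two tensor products is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alhejji's separable Fan majorization relation gives the maximum of each largest eigenvalue sum of \(B_1\otimes C_1+B_2\otimes C_2\) over positive semi-definite factors with prescribed spectra. Limits are established on extending it to other eigenvalue sums. For a window of consecutive eigenvalues whose endpoints are fixed rational fractions of the dimension, a dichotomy is proven. If the window reaches an end of the spectrum, then the maximum of its sum has a closed form. Otherwise, the maximum is NP-hard to approximate within an inverse polynomial additive error, and so is the maximum of the last eigenvalue in the window. For general linear forms in the eigenvalues, a universality theorem is proven: even if \(C_1\) and \(C_2\) act on a qubit, every nonempty compact semialgebraic set is an affine image of a set of maximizers. Consequently, the maximization problem is complete for the existential theory of the reals, and for some spectra the convex hull of the attainable eigenvalue tuples has no linear or semidefinite programming description of any size.
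\end{abstract}

\section{Introduction}
\label{sec: intro}
Horn's problem asks for the possible eigenvalues of a sum of two self-adjoint operators with known spectra. By work of Klyachko \cite{Klyachko} and of Knutson and Tao \cite{KT1999}, the possible tuples form a polytope, and this polytope is the projection of one with polynomially many facets \cite{KT2001}. The best upper bound on any linear form in the eigenvalues is therefore the value of a small linear program. In two classical cases it has a closed form: Weyl's inequalities handle a single eigenvalue, and Ky Fan's majorization relation \cite{Fan1949} handles the sum of the largest ones.

In quantum information theory the summands are often tensor products, and only the bases of the individual factors may be varied. Motivated by the spin alignment conjecture \cite{Leditzky}, Alhejji \cite{Alhejji} used linear programming to prove that positive semi-definite operators \(B_1,B_2\) on \(\bC^{d_B}\) and \(C_1,C_2\) on \(\bC^{d_C}\) satisfy
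\begin{align}
\label{eq: sep Fan}
B_1\otimes C_1+B_2\otimes C_2\preceq B_1^\da\otimes C_1^\da+B_2^\da\otimes C_2^\da .
\end{align}
Here \(\preceq\) is majorization, and \(Y^\da\) (respectively \(Y^\ua\)) is the diagonal matrix that lists the eigenvalues of \(Y\) in decreasing (increasing) order. Alhejji and Kelson-Packer \cite{AKP} extended this \textit{separable Fan majorization relation} to any number of factors. They also showed that it fails for three summands with three factors each.

We keep two summands and two factors and ask about the other eigenvalue inequalities. Ref.~\cite{Alhejji} closes by setting Eq.~\ref{eq: sep Fan} beside Horn's inequalities, as a sharpening of some of them that uses the tensor product structure. One might hope to sharpen the rest, starting with Weyl's. In other settings, majorization relations have indeed been lifted to complete systems of Horn inequalities \cite{Zhou}.

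\begin{definition}
\label{def: Sigma}
Fix non-negative spectra for \(B_1,B_2,C_1,C_2\), and let \(D:=d_Bd_C\). An operator \(X=B_1\otimes C_1+B_2\otimes C_2\) is \textit{admissible} if its factors are self-adjoint with these spectra. The set of decreasingly ordered eigenvalue tuples \(\la(X)\) of admissible operators is denoted by \(\Sigma\subseteq\bR^D\).
\end{definition}

The set \(\Sigma\) is compact. The best upper bound on a linear form in the eigenvalues, given the four spectra, is its maximum over \(\Sigma\). Our first result determines the windows of consecutive eigenvalues for which this bound is tractable. The input to each computational problem lists the prescribed eigenvalues, with repetitions, as rational numbers.

\begin{thm}
\label{thm: windows}
Fix rational numbers \(0\leq\alpha<\beta\leq1\), and define
\begin{align}
\sigma_{\alpha,\beta}(X):=\sum_{\alpha D<i\leq\beta D}\la_i(X).
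\end{align}
\begin{enumerate}
\item[(a)] If \(\alpha=0\), then the maximum of \(\sigma_{\alpha,\beta}\) over admissible operators is attained at \(B_1^\da\otimes C_1^\da+B_2^\da\otimes C_2^\da\). If \(\beta=1\), then it is attained at \(B_1^\da\otimes C_1^\da+B_2^\ua\otimes C_2^\ua\).
\item[(b)] If \(0<\alpha<\beta<1\), then it is NP-hard to approximate this maximum within additive error \(1/(2D)\). The same is true of the maximum of the single eigenvalue \(\la_{\lfloor\beta D\rfloor}(X)\). Both statements hold even if \(C_1=I\) and all prescribed eigenvalues lie in \([0,3]\).
\end{enumerate}
\end{thm}

The case \(\alpha=0\) is Alhejji's theorem, and the case \(\beta=1\) is a short argument (Prop.~\ref{prop: Lidskii}). The main content is part (b). It shows that, unless \(\mathrm{P}=\mathrm{NP}\), there is no sharp separable version of Weyl's inequalities that can be evaluated in polynomial time, even for the median eigenvalue. Our second result leads to an obstruction that needs no complexity assumption.

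\begin{thm}
\label{thm: universality}
Let \(S\subseteq\bR^m\) be a nonempty compact semialgebraic set, and let \(\la(C_1)=(1,1)\) and \(\la(C_2)=(2,1)\). There exist a dimension \(d_B\), non-negative spectra for \(B_1\) and \(B_2\), an integer vector \(w\), and an affine map that sends the set of maximizers of \(w^T\la\) over \(\Sigma\) onto \(S\).
\end{thm}

\begin{cor}
\label{cor: consequences}
\leavevmode
\begin{enumerate}
\item[(a)] For some spectra with \(d_C=2\), the set \(\conv\Sigma\) is not an affine image of the feasible set of any linear or semidefinite program.
\item[(b)] Given rational spectra, an integer vector \(w\) and a rational number \(t\), deciding whether \(\max_{\la\in\Sigma}w^T\la\geq t\) is \(\exists\bR\)-complete. This holds under the restriction \(d_C=2\). It also holds for \(w\in\{0,1\}^D\) if \(d_C\) is unrestricted.
\end{enumerate}
\end{cor}

When \(d_C=1\), the set \(\Sigma\) is Horn's polytope, so the value \(d_C=2\) is the smallest possible. All of our lower bounds carry over to more factors, because the additional factors may be one-dimensional.

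Our instances with \(d_C=2\) concern the spectra of four members of the pencil spanned by \(B_1\) and \(B_2\). Speyer \cite{Speyer} studied Horn's problem, which concerns three members, through the determinantal curve of the pencil. Our four form a degenerate case of the tetrahedral Horn problem, whose solution set is known to be non-convex \cite{ACF}. Non-convexity by itself says nothing about the convex hull, which is what linear inequalities describe. Universality theorems go back to Mn\"ev \cite{Mnev}, and we borrow the idea of encoding arithmetic by addition and inversion from Abrahamsen, Adamaszek and Miltzow \cite{AAM}. A partition problem was used to prove hardness of a different inverse eigenvalue problem by Borobia and Canogar \cite{BC}.

\subsection{Structure of the paper}
The known results that we use are stated in Sec.~\ref{sec: prelims}. Thm.~\ref{thm: windows} is proven in Sec.~\ref{sec: windows}. In Sec.~\ref{sec: forms}, systems of equations are encoded in faces of \(\Sigma\), which yields Thm.~\ref{thm: universality} and Cor.~\ref{cor: consequences}. Remaining questions are listed in Sec.~\ref{sec: conclusion}, and an arithmetic lemma is proven in App.~\ref{sec: appendix}.

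\section{Notation and background}
\label{sec: prelims}
We write \([d]:=\{1,\ldots,d\}\) and \(x_+:=\max(x,0)\). The sum of the \(k\) largest coordinates of a vector \(x\) is \(s_k(x)\). For a self-adjoint operator \(Y\), we put \(s_k(Y):=s_k(\la(Y))\), and \(N_t(Y)\) is the number of eigenvalues of \(Y\) that are at least \(t\). The relation \(x\preceq y\) means that \(s_k(x)\leq s_k(y)\) for all \(k\), with equality of the total sums. Operators are compared through their spectra. The projector onto a subspace \(W\) is \(P_W\).

We use the following facts, which can be found in Ch.~III of Ref.~\cite{Bhatia} and Sec.~4.3 of Ref.~\cite{HJ}.
\begin{enumerate}
\item \textit{Fan's maximum principle.} The maximum of \(\tr(P_WY)\) over \(k\)-dimensional subspaces \(W\) is \(s_k(Y)\). If \(\la_k(Y)>\la_{k+1}(Y)\), then the maximizer is unique.
\item \textit{Lidskii's relation.} It holds that \(Y_1^\da+Y_2^\ua\preceq Y_1+Y_2\).
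\item \textit{Cauchy interlacing.} If \(Y'\) is the compression of \(Y\) to a subspace of codimension \(p\), then \(\la_i(Y')\leq\la_i(Y)\) and \(N_t(Y)\leq N_t(Y')+p\).
\item \textit{Rank-one interlacing.} Let \(\Delta\) be self-adjoint on \(\bC^d\). A tuple \(\mu\) equals \(\la(\Delta+ff^*)\) for some vector \(f\) if and only if \(\mu_1\geq\la_1(\Delta)\geq\mu_2\geq\cdots\geq\mu_d\geq\la_d(\Delta)\).
\item \textit{The Gel'fand--Naimark inequalities.} For positive semi-definite \(Y_1,Y_2\) on \(\bC^d\) and \(J\subseteq[d]\),
\begin{align}
\label{eq: GN}
\prod_{i\in J}\la_i(Y_1^{1/2}Y_2Y_1^{1/2})\leq\prod_{i\in J}\la_i(Y_1)\prod_{j=1}^{|J|}\la_j(Y_2).
\end{align}
\end{enumerate}

An instance of \textsc{3-Partition} consists of \(n=3r\) integers \(e_1,\ldots,e_n\in[E]\) whose sum is \(rE\). A solution is a partition of \([n]\) into \(r\) triples, on each of which the \(e_l\) sum to \(E\). Deciding solvability is NP-complete even if \(E\) is given in unary \cite{GJ}.

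The class \(\exists\bR\) consists of the problems that reduce in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. It contains NP. The problem \textsc{ETR-INV} asks whether a system of equations of the forms \(x=1\), \(x+y=z\) and \(xy=1\) has a solution with all variables in \([1/2,2]\). It is \(\exists\bR\)-complete \cite{AAM}.

A \textit{spectrahedral shadow} is an affine image of the feasible set of a semidefinite program. Every polyhedron is one, and the class is closed under affine images and under intersections with hyperplanes. Scheiderer \cite{Scheiderer} proved that there is a compact semialgebraic set whose convex hull is not a spectrahedral shadow. Finally, every closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities (Sec.~2.7 of Ref.~\cite{BCR}).

\section{Sums over a window}
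\label{sec: windows}

\subsection{The ends of the spectrum}
By Eq.~\ref{eq: sep Fan}, the set \(\Sigma\) has a greatest element in the majorization order. It also has a least one. The proof uses a common basis for two flags, a tool also used in Ref.~\cite{AKP}.

\begin{prop}
\label{prop: Lidskii}
Every admissible \(X\) majorizes \(B_1^\da\otimes C_1^\da+B_2^\ua\otimes C_2^\ua\).
\end{prop}
\begin{proof}
Fix decreasingly ordered eigenbases of the four factors, and let \(V_u(Y)\) be the span of the first \(u\) eigenvectors of \(Y\). Any two complete flags have a common adapted basis (see Lem.~3.1 in Ref.~\cite{AKP}). So there are a basis \((f_i)\) of \(\bC^{d_B}\) and a permutation \(\pi\) such that \(V_u(B_1)\) is spanned by the \(f_i\) with \(i\leq u\), and \(V_u(B_2)\) is spanned by the \(f_i\) with \(\pi(i)\leq u\). Choose \((g_j)\) and \(\pi'\) in the same way for \(C_1\) and \(C_2\).

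Let \(T\subseteq[d_B]\times[d_C]\), and let \(W\) be the span of the \(f_i\otimes g_j\) with \((i,j)\in T\). Its dimension is \(|T|\). Setting eigenvalues with out-of-range indices to zero, we have
\begin{align*}
B_1\otimes C_1=\sum_{u,v}(\la_u(B_1)-\la_{u+1}(B_1))(\la_v(C_1)-\la_{v+1}(C_1))\,P_{V_u(B_1)\otimes V_v(C_1)},
\end{align*}
with non-negative coefficients. The intersection of \(W\) with \(V_u(B_1)\otimes V_v(C_1)\) has dimension \(|T\cap([u]\times[v])|\). Since \(\tr(P_WP_V)\geq\dim(W\cap V)\) for any subspace \(V\), it follows that \(\tr(P_W(B_1\otimes C_1))\geq\sum_{(i,j)\in T}\la_i(B_1)\la_j(C_1)\). The second summand is treated likewise. By Fan's maximum principle, \(\la(X)\) majorizes the array
\begin{align}
\big(\la_i(B_1)\la_j(C_1)+\la_{\pi(i)}(B_2)\la_{\pi'(j)}(C_2)\big)_{i,j}.
\end{align}
Apply Lidskii's relation for each fixed \(j\) to replace \(\pi\) by the order-reversing permutation. Then apply it for each fixed \(i\) to do the same to \(\pi'\). Majorization is preserved by concatenation, so the claim follows.
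\end{proof}

All admissible operators have the same trace. Hence Eq.~\ref{eq: sep Fan} and Prop.~\ref{prop: Lidskii} prove part (a) of Thm.~\ref{thm: windows}. For interior eigenvalues, commuting factors are already insufficient on two qubits.

\begin{example}
Let \(\la(B_1)=(1,0)\), \(\la(B_2)=\la(C_2)=(2,1)\) and \(C_1=I\). Let \(c\in[0,1]\) be the modulus of the inner product of the top unit eigenvectors of \(B_1\) and \(B_2\). The eigenvalues of \(X\) are \(2\pm c\) and \((7\pm\sqrt{1+8c^2})/2\). If \(B_1\) and \(B_2\) commute, then \(c\in\{0,1\}\) and \(\la_3(X)=2\). The maximum of \(\la_3(X)\) is \((1+\sqrt{17})/2\), and it is attained at \(c=(\sqrt{17}-3)/2\).
\end{example}

\subsection{A counting problem}
\label{subsec: counting}
Suppose that \(C_1=I\). Then \(X\) is a direct sum of the operators \(B_1+\gamma B_2\), where \(\gamma\) runs over the eigenvalues of \(C_2\). If \(G:=tI-B_1\) is positive definite, then Sylvester's law of inertia gives
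\begin{align}
\label{eq: inertia}
N_t(B_1+\gamma B_2)=|\{l\mid\gamma\rho_l\geq1\}|,\qquad\rho:=\la(G^{-1/2}B_2G^{-1/2}).
\end{align}
So the eigenvalues of \(C_2\) act as thresholds, and \(N_t(X)\) counts how many thresholds the numbers \(\rho_l\) pass. The tuple \(\rho\) is constrained by Eq.~\ref{eq: GN}. We place the thresholds so that passing many of them amounts to solving \textsc{3-Partition}.

Fix an instance \(e_1,\ldots,e_n\) with \(n=3r\) and target \(E\). Put \(M:=E+2\). Let \(b\in\mathbb{Z}^n\) have the three coordinates \(gM+E,\,gM,\,gM\) for each \(g\in\{0,\ldots,r-1\}\). Define
\begin{align}
Z_l:=\{gM+e_l\mid0\leq g<r\},\qquad\psi(x):=\sum_{g=0}^{r-1}(x-gM+1)_+ .
\end{align}

\begin{lem}
\label{lem: partition}
\leavevmode
\begin{enumerate}
\item[(a)] If \(J_0,\ldots,J_{r-1}\) is a solution and \(x_l=gM+e_l\) for \(l\in J_g\), then \(\sum_l\psi(x_l)=\sum_l\psi(b_l)\).
\item[(b)] Suppose that \(x_l\in Z_l\cup\{-1\}\) for each \(l\), that \(s_k(x)\leq s_k(b)\) for each \(k\in[n]\), and that \(\sum_l\psi(x_l)\geq\sum_l\psi(b_l)\). Then the instance has a solution.
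\end{enumerate}
\end{lem}
\begin{proof}
For (a), note that \(\psi\) is affine on \([gM,gM+E]\). Each of \(x\) and \(b\) has three coordinates in this interval, with sum \(3gM+E\).

For (b), let \(\varphi(u):=\sum_l(b_l-u)_+-\sum_l(x_l-u)_+\). Since \(\sum_l(x_l-u)_+=\max_{0\leq k\leq n}(s_k(x)-ku)\), the function \(\varphi\) is non-negative. The last hypothesis says that \(\sum_{g<r}\varphi(gM-1)\leq0\), so each of these values is zero.

The case \(g=0\) gives \(s_n(x)=s_n(b)\). Together with \(s_{n-1}(x)\leq s_{n-1}(b)\), this gives \(\min_lx_l\geq\min_lb_l=0\). Hence \(x_l\in Z_l\) for every \(l\).

No coordinate of \(x\) or \(b\) equals \(gM-1\). So \(\varphi\) is differentiable there, and its derivative vanishes because the point is a minimum. Thus \(x\) and \(b\) have equally many coordinates above \(gM-1\). Since \(\varphi(gM-1)=0\), those coordinates have equal sums. Taking differences in \(g\), we find that \(J_g:=\{l\mid x_l=gM+e_l\}\) has three elements and that \(\sum_{l\in J_g}e_l=E\).
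\end{proof}

Next we give each index \(l\) its own range of thresholds. Put
\begin{align}
L:=rM,\qquad a_l:=(n-l)L,\qquad R:=nL,\qquad\theta:=1+1/R .
\end{align}
Note that \(\theta^R<3\). Let \(\cT\) be the multiset that contains \(a_l+x\) with multiplicity \(\psi(x)-\psi(x-M)\), for each \(l\in[n]\) and \(x\in Z_l\). The elements with index \(l\) lie in \((a_l,a_l+L-2]\). Let \(h_l\) be the number of elements with index greater than \(l\), and let \(\nu(y)\) be the number of elements of \(\cT\) that are at most \(y\), both with multiplicity. Because \(\psi(e_l-M)=0\), the multiplicities telescope:
\begin{align}
\label{eq: nu exact}
\nu(a_l+x)=\psi(x)+h_l\qquad\text{for }x\in Z_l .
\end{align}
More generally, suppose that \(-\infty\leq y<a_l+L\). Let \(x\) be the largest element of \(Z_l\) with \(a_l+x\leq y\), or \(x=-1\) if there is none. Since \(\psi(-1)=0\), we have
\begin{align}
\label{eq: nu bound}
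\nu(y)\leq\psi(x)+h_l .
\end{align}
The target count is \(\kappa:=\sum_l(\psi(b_l)+h_l)\).

\subsection{Interior windows}
Fix \(0<\alpha<\beta<1\), and let \(v\) be a common denominator of \(\alpha\) and \(\beta\). Put
\begin{align}
d_B:=vn,\qquad p:=\beta d_B-1,\qquad z:=|\cT|+7nR,\qquad d_C:=\kappa+nz .
\end{align}
Then \(p\geq0\), \(p+n\leq d_B\) and \(|\cT|+z\leq d_C\). Take \(C_1=I\) and prescribe the following eigenvalues, completing each list with zeros:
\begin{itemize}
\item for \(B_1\), the value \(1\) repeated \(p\) times, and \(1-\theta^{-a_l}\) for \(l\in[n]\);
\item for \(B_2\), the values \(\theta^{b_l}\) for \(l\in[n]\);
\item for \(C_2\), the value \(1\) repeated \(z\) times, and \(\theta^{-\tau}\) for \(\tau\in\cT\).
\end{itemize}
These are rational numbers in \([0,3]\). The dimensions and the bit lengths are polynomial in \(r\) and \(E\). The integer \(\beta D\) satisfies
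\begin{align}
\label{eq: index}
\beta D=(p+1)d_C=pd_C+nz+\kappa .
\end{align}

\begin{lem}
\label{lem: yes}
If the instance has a solution, then \(\la_{\beta D}(X)\geq1\) for some admissible \(X\).
\end{lem}
\begin{proof}
Let \(J_0,\ldots,J_{r-1}\) be a solution, and let \(x\) be as in Lem.~\ref{lem: partition}(a). Put \(\Delta_g:=\diag(\theta^{a_l})_{l\in J_g}\). Since \(0<e_l<L\), rank-one interlacing gives a vector \(f_g\) such that \(\Delta_g+f_gf_g^*\) has the eigenvalues \(\theta^{a_l+e_l}\), \(l\in J_g\). Define the \(3\times3\) blocks
\begin{align}
B_{1,g}:=I-\Delta_g^{-1},\qquad B_{2,g}:=\theta^{gM}\Delta_g^{-1/2}(\Delta_g+f_gf_g^*)\Delta_g^{-1/2}.
\end{align}
The operator \(\theta^{-gM}B_{2,g}\) is a rank-one perturbation of \(I\) with determinant \(\theta^E\). So \(B_{2,g}\) has the eigenvalues \(\theta^{gM+E},\theta^{gM},\theta^{gM}\).

Let \(B_1\) and \(B_2\) be the direct sums of these blocks and of the \(1\times1\) blocks needed to complete the spectra. Among the latter, \(p\) have \((B_1,B_2)=(1,0)\). They contribute the eigenvalue \(1\) to \(X\) a total of \(pd_C\) times.

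Apply Eq.~\ref{eq: inertia} with \(t=1\) to the \(3\times3\) blocks. The resulting numbers \(\rho_l\) are \(\theta^{a_l+x_l}\), and all of them are at least \(1\). By Eq.~\ref{eq: nu exact} and Lem.~\ref{lem: partition}(a),
\begin{align}
N_1(X)\geq pd_C+nz+\sum_l\nu(a_l+x_l)=pd_C+nz+\kappa=\beta D. &\qedhere
\end{align}
\end{proof}

\begin{lem}
\label{lem: no}
If \(\la_{\beta D}(X)\geq1-1/D\) for some admissible \(X\), then the instance has a solution.
\end{lem}
\begin{proof}
Put \(\varepsilon:=1/(7nR)\) and \(t:=1-\varepsilon\). Since \(D\geq7nR\), we have \(N_t(X)\geq\beta D\).

Let \(B_1'\) and \(B_2'\) be the compressions of \(B_1\) and \(B_2\) to the orthogonal complement of the eigenspace of \(B_1\) for the eigenvalue \(1\). This complement has codimension \(p\). The operator \(G:=tI-B_1'\) is positive definite, and for \(l\in[n]\),
\begin{align}
\la_l(G^{-1})=\frac{1}{\theta^{-a_l}-\varepsilon}\leq\frac{\theta^{a_l}}{1-3\varepsilon}.
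\end{align}
The operator \(B_2'\) has rank at most \(n\), and \(\la_l(B_2')\leq\la_l(B_2)\). Let \(\rho:=\la(G^{-1/2}B_2'G^{-1/2})\), so that \(\rho_l=0\) for \(l>n\). For \(l\in[n]\), put \(y_l:=\log_\theta\rho_l\in[-\infty,\infty)\).

Observe that \((1-3\varepsilon)^{-n}\leq(1-3n\varepsilon)^{-1}<\theta\). Therefore Eq.~\ref{eq: GN} gives
\begin{align}
\label{eq: y bound}
\sum_{l\in J}(y_l-a_l)<s_{|J|}(b)+1\qquad\text{for every }J\subseteq[n].
\end{align}
In particular, \(y_l<a_l+L-1\). Let \(x_l\) be the largest element of \(Z_l\) that is at most \(y_l-a_l\), or \(-1\) if there is none.

Given \(J\subseteq[n]\), apply Eq.~\ref{eq: y bound} to \(J':=\{l\in J\mid x_l\neq-1\}\). The coordinates of \(x\) and \(b\) are integers, and those of \(b\) are non-negative. Hence
\begin{align}
\sum_{l\in J}x_l\leq\sum_{l\in J'}x_l\leq s_{|J'|}(b)\leq s_{|J|}(b).
\end{align}
This shows that \(s_k(x)\leq s_k(b)\) for all \(k\).

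Finally, Cauchy interlacing, Eq.~\ref{eq: inertia} and Eq.~\ref{eq: nu bound} give
\begin{align}
N_t(X)\leq pd_C+nz+\sum_l\nu(y_l)\leq pd_C+nz+\sum_l(\psi(x_l)+h_l).
\end{align}
Comparing with Eq.~\ref{eq: index} yields \(\sum_l\psi(x_l)\geq\sum_l\psi(b_l)\). Now Lem.~\ref{lem: partition}(b) applies.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm: windows}(b)]
We have \(B_1\leq I\), and \(B_2\) has rank \(n\). So each \(B_1+\gamma B_2\) has at most \(n\) eigenvalues greater than \(1\). Since \(nd_C\leq\alpha D\), every admissible \(X\) satisfies \(\la_i(X)\leq1\) for \(i>\alpha D\).

If the instance has a solution, then by Lem.~\ref{lem: yes} the maxima of \(\la_{\beta D}\) and \(\sigma_{\alpha,\beta}\) equal \(1\) and \((\beta-\alpha)D\), respectively. If it has none, then by Lem.~\ref{lem: no} each maximum is smaller than that value by more than \(1/D\). An approximation of either maximum within \(1/(2D)\) therefore decides the instance.
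\end{proof}

\section{General linear forms}
\label{sec: forms}
In this section \(\la(C_1)=(1,1)\) and \(\la(C_2)=(2,1)\). An admissible operator is then unitarily equivalent to \((B_1+2B_2)\oplus(B_1+B_2)\). We force \(B_1\) and \(B_2\) to split into small blocks by requiring equality in Fan's inequalities, a standard device in the study of Horn's problem \cite{Fulton}. We then couple the blocks by requiring some of their eigenvalues to coincide. Both requirements say that a valid linear inequality is tight, so together they define a face.

\subsection{Simplex systems}
For \(c\in\{2,8\}\) and \(x\in[0,c]\), define
\begin{align}
g_c(x):=\sqrt{2(16-c+2x)^2+2c^2-256}.
\end{align}

\begin{definition}
\label{def: simplex system}
A \textit{simplex system} in the variables \(x_1,\ldots,x_N\) is a list of equations \(\sum_{i\in I_j}x_i=c_j\), \(j\in[J]\). Here \(c_j\in[0,8]\), and the sets \(I_j\) are nonempty and cover \([N]\). Some disjoint runs of three consecutive equations are marked as \textit{triplets}, and each of these has the form
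\begin{align}
x_{i+1}+x_{i+2}=2,\qquad x_{i+3}+x_{i+4}=2,\qquad x_{i+5}+x_{i+6}=8 .
\end{align}
A \textit{solution} is a non-negative vector that satisfies all of the equations and, for each triplet,
\begin{align}
\label{eq: triplet}
g_2(x_{i+2})+g_2(x_{i+4})=32=g_2(x_{i+4})+g_8(x_{i+6}).
\end{align}
The \textit{size} of the system is \(\sum_j|I_j|\).
\end{definition}

These systems can express arbitrary bounded arithmetic.

\begin{lem}
\label{lem: arithmetic}
There is an absolute constant \(C\) with the following property. Let \(Z\subseteq\bR^m\) be the solution set of \(e\) equations of the forms
\begin{align}
\label{eq: basic}
z_i=c,\qquad z_i+z_j=z_l,\qquad z_i^2=z_l .
\end{align}
Let \(R\geq1\) bound the moduli of the constants \(c\), and let \(M\geq CR\) be an integer. Then there is a simplex system of size \(O(m+Me)\) whose solution set is sent by \(x\mapsto(M(x_i-1))_{i=1}^m\) onto a set \(Z'\) with
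\begin{align}
Z\cap[-R,R]^m\subseteq Z'\subseteq Z .
\end{align}
If the constants are rational, then so is the system, and it can be constructed in time polynomial in \(M\) and the length of the equations.
\end{lem}
\begin{proof}
See App.~\ref{sec: appendix}.
\end{proof}

\subsection{Encoding a system in a face}

\begin{prop}
\label{prop: encoding}
For every simplex system of size \(d\), there exist non-negative spectra for \(B_1,B_2\) on \(\bC^d\), an affine function \(\Phi\), and an affine map \(\Pi\) such that:
\begin{enumerate}
\item[(a)] \(\Phi\geq0\) on \(\Sigma\), and the linear coefficients of \(\Phi\) are integers in \([-d,d]\);
\item[(b)] \(\Pi\) sends \(\{\la\in\Sigma\mid\Phi(\la)=0\}\) onto the solution set of the system.
\end{enumerate}
If the system is rational, then these data are rational and computable in polynomial time.
\end{prop}
\begin{proof}
\textit{The blocks.} Call \(j\) \textit{linked} if equation \(j\) is the first or the second member of a triplet. Put \(q_J:=0\). For \(j<J\), let \(q_j-q_{j+1}\) equal \(48\) if \(j\) is first in a triplet, \(54\) if \(j\) is second, and \(16N+16\) otherwise. Let \(\Delta_j:=\diag(16i)_{i\in I_j}\). For a unit vector \(f_j\), define
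\begin{align}
\label{eq: blocks}
A^{(j)}:=\Delta_j-q_jI,\qquad B^{(j)}:=q_jI+c_jf_jf_j^* .
\end{align}
The spectra of these blocks do not depend on \(f_j\). For each \(j<J\), the spectrum of \(A^{(j)}\) lies strictly below that of \(A^{(j+1)}\), and the spectrum of \(B^{(j)}\) lies strictly above that of \(B^{(j+1)}\).

The operator \(H^{(j)}:=A^{(j)}+B^{(j)}\) equals \(\Delta_j+c_jf_jf_j^*\). By rank-one interlacing and \(c_j\leq8\), its possible spectra are exactly the tuples
\begin{align}
\label{eq: offsets}
(16i+x_{j,i})_{i\in I_j},\qquad x_{j,i}\geq0,\qquad\sum_{i\in I_j}x_{j,i}=c_j .
\end{align}

Now consider \(K^{(j)}:=A^{(j)}+2B^{(j)}=\Delta_j+2c_jf_jf_j^*+q_jI\). If \(j<J\) is not linked, then \(\la_{\min}(K^{(j)})>\la_{\max}(K^{(j+1)})\) for all choices of the vectors.

Suppose next that equation \(j\) belongs to a triplet, with \(I_j=\{i,i+1\}\). The squared eigenvalue gap is a quadratic form on self-adjoint \(2\times2\) matrices. The gaps of \(A^{(j)}\), \(B^{(j)}\) and \(H^{(j)}\) are \(16\), \(c_j\) and \(16-c_j+2x_{j,i+1}\). Apply the parallelogram law to \(A^{(j)}=H^{(j)}-B^{(j)}\) and \(K^{(j)}=H^{(j)}+B^{(j)}\). It shows that the gap of \(K^{(j)}\) is \(\Gamma_j:=g_{c_j}(x_{j,i+1})\). The mean of the two eigenvalues of \(K^{(j)}\) is \(16i+8+c_j+q_j\). By the choice of the shifts, this mean drops by \(16\) from each member of a triplet to the next. Hence, for linked \(j\),
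\begin{align}
\label{eq: touching}
\la_{\min}(K^{(j)})-\la_{\max}(K^{(j+1)})=16-\tfrac12(\Gamma_j+\Gamma_{j+1}).
\end{align}

\textit{The function \(\Phi\).} Let \(A\) and \(B\) be arbitrary self-adjoint operators on \(\bC^d\) with the spectra of \(\bigoplus_jA^{(j)}\) and \(\bigoplus_jB^{(j)}\). Put \(H:=A+B\) and \(K:=A+2B\). Let \(k_j:=|I_1|+\cdots+|I_j|\). For \(i\in[N]\), let \(n_i\) be the number of equations that contain \(x_i\), and let \(u_i:=1+\sum_{i'>i}n_{i'}\). Define
\begin{equation}
\label{eq: Phi}
\begin{aligned}
\Phi:={}&\sum_{j<J}\big[s_{k_j}(K)+s_{k_j}(-A)-2s_{k_j}(B)\big]
+\sum_{j\text{ linked}}\big[\la_{k_j}(K)-\la_{k_j+1}(K)\big]\\
&+\sum_{i=1}^N\big[\la_{u_i}(H)-\la_{u_i+n_i-1}(H)\big].
\end{aligned}
\end{equation}
Every bracket is non-negative. For the first sum, this follows from \(K+(-A)=2B\) and Fan's maximum principle.

\textit{Zeros of \(\Phi\) give solutions.} Suppose that \(\Phi=0\). For \(j<J\), let \(P\) be the spectral projector of \(B\) for its \(k_j\) largest eigenvalues. Then
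\begin{align}
\tr(PK)+\tr(P(-A))=2s_{k_j}(B)=s_{k_j}(K)+s_{k_j}(-A).
\end{align}
So \(P\) is a maximizer in Fan's principle for both \(K\) and \(-A\). The spectrum of \(-A\) has a gap after position \(k_j\), and therefore \(P\) is also a spectral projector of \(A\).

These projectors are nested. They split \((A,B)\) into a direct sum of pairs that are unitarily equivalent to pairs of the form Eq.~\ref{eq: blocks}. Each \(P\) commutes with \(K\) and satisfies \(\tr(PK)=s_{k_j}(K)\), so \(\la_{\min}(K^{(j)})\geq\la_{\max}(K^{(j+1)})\) for all \(j<J\). The brackets in the second sum of Eq.~\ref{eq: Phi} are thus the quantities in Eq.~\ref{eq: touching}. Their vanishing gives \(\Gamma_j+\Gamma_{j+1}=32\) for linked \(j\).

By Eq.~\ref{eq: offsets}, the eigenvalues of \(H\) in positions \(u_i,\ldots,u_i+n_i-1\) are the numbers \(16i+x_{j,i}\in[16i,16i+8]\). The vanishing of the third sum says that \(x_{j,i}\) does not depend on \(j\). It follows that
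\begin{align}
\label{eq: readout}
x_i:=\la_{u_i}(H)-16i
\end{align}
defines a solution of the system.

\textit{Solutions give zeros of \(\Phi\).} Given a solution \(x\), choose the \(f_j\) so that \(x_{j,i}=x_i\), and let \(A\) and \(B\) be the direct sums of the blocks. By Eq.~\ref{eq: triplet} and Eq.~\ref{eq: touching}, the spectra of the \(K^{(j)}\) appear in decreasing order, and they touch at each linked \(j\). Every bracket in Eq.~\ref{eq: Phi} then vanishes, and Eq.~\ref{eq: readout} returns \(x\).

\textit{Positivity.} Put \(B_1:=A+q_1I\) and \(B_2:=B+sI\), where \(s:=\|B_1\|+\|B\|\). Both are positive semi-definite, and \(\la_{\min}(B_1+2B_2)\geq2s\geq\la_{\max}(B_1+B_2)\). Consequently, \(\la(X)\) is the concatenation of \(\la(K)\) shifted by \(q_1+2s\) and \(\la(H)\) shifted by \(q_1+s\). The spectra of \(A\) and \(B\) are constants, so \(\Phi\) and the map \(\Pi\) given by Eq.~\ref{eq: readout} are affine in \(\la(X)\). The linear coefficients of \(\Phi\) are integers of modulus at most \(J\leq d\).
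\end{proof}

\subsection{Universality and its consequences}

\begin{proof}[Proof of Thm.~\ref{thm: universality}]
Write \(S=\bigcup_u\bigcap_v\{z\mid p_{uv}(z)\geq0\}\) with finitely many polynomials \(p_{uv}\). Then \(S\) is the projection of the real zero set of
\begin{align}
\prod_u\sum_v\big(p_{uv}(z)-y_{uv}^2\big)^2 .
\end{align}
Since \(S\) is compact, there is a bounded set that contains a preimage of each of its points. Introduce a variable for each intermediate value in an evaluation of this polynomial, and replace products using \(2zz'=(z+z')^2-z^2-z'^2\). This gives equations of the forms Eq.~\ref{eq: basic}. Their solution set \(Z\) projects onto \(S\), and so does \(Z\) intersected with a large enough cube.

By Lem.~\ref{lem: arithmetic}, \(S\) is an affine image of the solution set of a simplex system. By Prop.~\ref{prop: encoding}, it is an affine image of \(F:=\{\la\in\Sigma\mid\Phi(\la)=0\}\). As \(S\) is nonempty, so is \(F\). Hence \(F\) is the set of maximizers over \(\Sigma\) of the linear part of \(-\Phi\).
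\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor: consequences}]
For (a), apply Thm.~\ref{thm: universality} to a set \(S\) whose convex hull is not a spectrahedral shadow. The convex hull of the set of maximizers is the intersection of \(\conv\Sigma\) with a supporting hyperplane, and \(\conv S\) is an affine image of this intersection. So \(\conv\Sigma\) is not a spectrahedral shadow.

For (b), the problem lies in \(\exists\bR\): take as unknowns the ordered eigenvalues of \(X\) and unitaries that diagonalize \(X\) and its four factors. For hardness, start from an instance of \textsc{ETR-INV}. Express the range of each variable by \(x-1/2=y^2\) and \(2-x=y'^2\), and replace products as above. All solutions of the resulting equations are bounded by an absolute constant, so Lem.~\ref{lem: arithmetic} applies with constant \(M\). Prop.~\ref{prop: encoding} then gives, in polynomial time, spectra with \(d_C=2\) and a function \(\Phi\) such that \(\max_\Sigma(-\Phi)\geq0\) if and only if the instance is solvable.

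To obtain weights in \(\{0,1\}\), let \(w\) be the linear part of \(-\Phi\). The trace is constant on \(\Sigma\), so after adjusting \(t\) we may add \(d\) to every \(w_i\). The weights now lie in \(\{0,\ldots,2d\}\). Repeat each eigenvalue of \(C_1\) and \(C_2\) a total of \(2d\) times. Since \(C_1=I\), the only effect is to repeat each eigenvalue of \(X\) a total of \(2d\) times. Select \(w_i\) of the copies of the \(i\)th eigenvalue.
\end{proof}

\section{Concluding remarks}
\label{sec: conclusion}
The set \(\Sigma\) has explicit greatest and least elements under majorization. Every Schur-convex or Schur-concave function, the entropy included, is therefore easy to optimize over it. For this reason our results have no bearing on the truth of the spin alignment conjecture. They show that the closed form in Eq.~\ref{eq: sep Fan} depends on the monotonicity of the weights.

Three questions remain. First, the dimension \(d_C\) grows in the proof of Thm.~\ref{thm: windows}(b), and we do not know whether a single eigenvalue is hard to maximize for fixed \(d_C\). Second, the gap in that theorem is inverse polynomial, and we do not know whether it can be made constant. Third, a linear form with decreasing or increasing weights is maximized at one of the two operators in Thm.~\ref{thm: windows}(a). It would be interesting to know whether every fixed non-monotone step profile of weights leads to an NP-hard problem, as the indicator of an interior window does.

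\appendix
\section{Proof of Lem.~\ref{lem: arithmetic}}
\label{sec: appendix}
We pass through \textit{elementary systems}. Their variables \(\xi_i\) range over \([-1,1]\), and their equations have the forms
\begin{enumerate}
\item[(E1)] \(\xi_i=c\), with \(|c|\leq1\);
\item[(E2)] \(\xi_i+\xi_j+\xi_l=0\), with \(i,j,l\) distinct;
\item[(E3)] \((8+\xi_i)^2-(7+\xi_j)^2=15\).
\end{enumerate}

\subsection{From arithmetic to elementary systems}
Equations (E1) and (E2) express zero, negation, copying and addition. They therefore express any homogeneous linear equation with integer coefficients. The number of auxiliary variables is proportional to the sum of the moduli of the coefficients. Each auxiliary variable is zero or, up to sign, a copy or a partial sum.

Equation (E3) factors as \((1+\xi_i-\xi_j)(15+\xi_i+\xi_j)=15\). Together with \(\xi_i-\xi_j=s\) and \(\xi_i+\xi_j=15t\), it expresses the inversion \((1+s)(1+t)=1\). Next, the equations
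\begin{equation}
\begin{gathered}
(1+x)(1+p)=1,\qquad(1-x)(1+p')=1,\\
p+p'=2u,\qquad(1-y)(1+u)=1
\end{gathered}
\end{equation}
imply that \(1+u=1/(1-x^2)\), and so \(y=x^2\). Conversely, if \(|x|\leq1/2\) and \(y=x^2\), then they have a solution. All auxiliary variables in it, including those used for the inversions, are \(O(|x|)\).

Now put \(\xi_i=z_i/M\). The three forms in Eq.~\ref{eq: basic} become
\begin{align}
\xi_i=c/M,\qquad\xi_i+\xi_j=\xi_l,\qquad\big(y=\xi_i^2\ \text{ and }\ My=\xi_l\big).
\end{align}
Each of these is expressed by \(O(M)\) elementary equations. Every solution of the resulting system gives a point \(z\in Z\). Conversely, if \(z\in Z\cap[-R,R]^m\), then all variables can be given values that are \(O(R/M)\), with an absolute implied constant. In particular, the partial sums of \(My\) are at most \(|\xi_l|\). For a suitable \(C\), all of these values lie in \([-1,1]\).

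\subsection{From elementary systems to simplex systems}
Put \(x_i=1+\xi_i\), and impose \(x_i+x_i'=2\) with a new variable \(x_i'\). For non-negative variables, this is the constraint \(\xi_i\in[-1,1]\). Equation (E1) becomes \(x_i=1+c\), and (E2) becomes \(x_i+x_j+x_l=3\).

For (E3), introduce a triplet on six new consecutive variables \(y_1,\ldots,y_6\), along with the equations
\begin{align}
x_i+y_1=2,\qquad x_j+y_5=6 .
\end{align}
The linear equations give \(y_2=1+\xi_i\) and \(y_6=3+\xi_j\). For \(\xi_i,\xi_j\in[-1,1]\), the resulting values of \(y_1,y_2,y_5,y_6\) are non-negative.

The function \(g_2\) maps \([0,2]\) onto \([12,20]\), and this interval is invariant under \(\Gamma\mapsto32-\Gamma\). Hence there is a \(y_4\in[0,2]\) satisfying Eq.~\ref{eq: triplet} if and only if \(g_2(y_2)=g_8(y_6)\). After squaring, this condition reads
\begin{align}
(14+2y_2)^2+4=(8+2y_6)^2+64 .
\end{align}
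Equivalently, \((7+y_2)^2-(4+y_6)^2=15\), which is (E3).

The solution set of the simplex system thus projects exactly onto that of the elementary system, translated by \(1\) in each coordinate. Its size is linear in the number of elementary variables and equations. This proves the lemma. \qed

\end{document}
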